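# A short convergence proof for the distributed dual proximal minimization algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the dual and primal convergence theorems of Falsone and Prandini for their distributed dual proximal algorithm. The hypotheses are theirs: convex costs, compact convex local sets, a linear coupling constraint, solvable primal and dual problems, a time-varying network that is connected over bounded intervals, doubly stochastic weights bounded away from zero on active links, and penalty coefficients that are square summable but not summable. The proof combines one exact energy identity with the Cauchy–Schwarz inequality along one path. It needs no estimate on products of weight matrices and quotes no convergence result.**

***Index Terms*—Optimization algorithms, distributed control, proximal minimization, consensus**

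## I. Introduction

This letter concerns a network of agents that minimize a sum of private convex costs while sharing a linear constraint (*Constraint-Coupled Problem*, CCP). Its dual is a problem in which all agents must agree on one vector, the Lagrange multiplier (*Decision-Coupled Problem*, DCP). Falsone and Prandini [1] solve this dual by alternating weighted averaging with local proximal steps. Under Assumptions 1–5 below, they prove that the local multipliers converge to a common dual solution, and that every limit point of a running average of the primal iterates solves the CCP.

The main difficulty in such theorems is the disagreement among the agents. The analyses of distributed subgradient methods for DCPs [2], [3] control it in three stages. They show that products of the weight matrices converge geometrically, expand each iterate in terms of these products and all past perturbations, and estimate the resulting convolution sums.

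The proximal method for DCPs in [4] is analyzed along the same lines, on a compact domain. The proof in [1] revisits seven results of [4] to remove compactness from them, and then establishes primal feasibility and primal optimality by separate arguments. For CCPs, the dual subgradient method of [5] relies on [3] and [4], and the proximal primal-dual method of [6] also imports its consensus estimate. The spectral argument in [7] is more direct, but requires a fixed network. Recent analyses such as [8], [9] concern other algorithms.

The shortest proof that we can assemble from this literature views the algorithm of [1] as an averaging scheme with small perturbations and quotes a perturbed consensus lemma. Written in full, it still contains all three stages. For pure averaging, geometric convergence can also be derived from the decrease of the sample variance, by sorting the agents and tracking cuts [10]. This provides another proof of the first stage and leaves the other two in place. Table I summarizes these approaches.

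**TABLE I.** How the disagreement is controlled.

| Work | Method | Network | Tool |
|---|---|---|---|
| [2], [3], [5] | Subgradient | Time-varying | Matrix products and convolution sums |
| [1], [4] | Proximal | Time-varying | Matrix products and convolution sums |
| [6] | Proximal primal-dual | Time-varying | Quoted consensus estimate |
| [7] | Proximal | Fixed | Spectral gap |
| [10] | Averaging only | Time-varying | Variance decrease, sorting and cuts |
| this work | Proximal | Time-varying | One path in a space-time graph |

Our proof removes all three stages by treating the averaging and the proximal step as a single operation. Its dissipation is exactly a weighted sum of squared distances between each agent's *new* multiplier and its neighbors' *old* ones. These distances are the edge lengths of a connected graph on agent–time pairs, so a path in that graph bounds the disagreement. Both theorems of [1] then follow from one inequality. We use only weak duality, continuity of finite convex functions, compactness, and the Cauchy–Schwarz and Jensen inequalities.

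Several ingredients are borrowed. The link between multiplier updates and dual proximal steps is due to Rockafellar [11] and underlies [1]. Dissipation identities for averaging appear in [10], [12]. Cauchy–Schwarz along paths is a classical way to prove Poincaré inequalities [13], and is applied to consensus in [12], within the graph of a single iteration. Absorbing the consensus error into a dissipation term comes from [4], [5]. The last step of the dual proof is the usual quasi-Fejér argument [14], and a free multiplier is used for primal recovery in [15] and [5]. Our contribution is the combination of Lemmas 1 and 2 below, which we have not found in earlier work.

Section II states the problem. Section III recalls the algorithm and presents the results. Section IV works out an example, and Section V concludes. All proofs are in the Appendix.

## II. Constraint-Coupled Optimization

Each of $N$ agents chooses a vector $x_i\in\mathbb R^{n_i}$, and together they solve

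$$
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b, \tag{$\mathcal P$}
$$

where $f_i:\mathbb R^{n_i}\to\mathbb R$, $X_i\subset\mathbb R^{n_i}$, $A_i\in\mathbb R^{p\times n_i}$ and $b\in\mathbb R^p$. The five assumptions in this letter are those of [1], with the same numbering.

**Assumption 1** (Convexity and compactness)**.** *Every $f_i$ is convex, and every $X_i$ is compact and convex.* □

Write $\boldsymbol x=(x_1,\dots,x_N)$ and $X=X_1\times\cdots\times X_N$, and set

$$
g_i(x_i)=A_ix_i-\tfrac bN,\qquad L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top g_i(x_i),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda).
$$

The symbols $f,g,L,\varphi$ denote the corresponding sums over $i$. Thus the coupling constraint reads $g(\boldsymbol x)=0$, and the dual problem is

$$
\max_{\lambda\in\mathbb R^p}\ \varphi(\lambda),\qquad \varphi(\lambda)=\min_{\boldsymbol x\in X}L(\boldsymbol x,\lambda). \tag{$\mathcal D$}
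$$

**Assumption 2** (Existence of optimal solutions)**.** *Both $\mathcal P$ and $\mathcal D$ have optimal solutions.* □

We fix such solutions $\boldsymbol x^\star$ and $\lambda^\star$, with values $f^\star$ and $\varphi^\star$. Weak duality holds because $\varphi^\star\le L(\boldsymbol x^\star,\lambda^\star)=f^\star$. Strong duality will come out of the proof.

## III. Distributed Dual Proximal Algorithm

### A. Distributed Computation Framework

Let $\mathcal V=\{1,\dots,N\}$. We write $(i,j)\in\mathcal E_k$ when agent $i$ hears from agent $j$ at iteration $k\ge0$, and $(i,i)\in\mathcal E_k$ always. Let $\mathcal E_\infty$ be the set of links that are active infinitely often.

**Assumption 3** (Connectivity)**.** *The directed graph $(\mathcal V,\mathcal E_\infty)$ is strongly connected. For some integer $T\ge1$, each link of $\mathcal E_\infty$ is active at least once in any $T$ consecutive iterations.* □

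The algorithm uses penalty coefficients $c_k$ and weights $w_{ij,k}$.

**Assumption 4** (Penalty coefficient)**.** *The $c_k$ are positive and non-increasing, with $\sum_k c_k=\infty$ and $\sum_k c_k^2<\infty$.* □

**Assumption 5** (Network weights)**.** *For some $\eta>0$ and all $k$, we have $w_{ij,k}\in[\eta,1)$ if $(i,j)\in\mathcal E_k$, and $w_{ij,k}=0$ otherwise. All rows and columns of the matrix $[w_{ij,k}]$ sum to one.* □

### B. Algorithm and Convergence

Let $S_n=\sum_{k=0}^{n-1}c_k$.

**Algorithm 1** ([1])**.** From arbitrary $\lambda_{i,0}\in\mathbb R^p$ and $\hat x_{i,0}\in\mathbb R^{n_i}$, agent $i$ computes, for $k=0,1,\dots$,

$$
\ell_{i,k}=\sum_{j=1}^N w_{ij,k}\lambda_{j,k}, \tag{1a}
$$

$$
x_{i,k+1}\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)+\ell_{i,k}^\top A_ix_i+\tfrac{c_k}{2}\|g_i(x_i)\|^2, \tag{1b}
$$

$$
\lambda_{i,k+1}=\ell_{i,k}+c_k\,g_i(x_{i,k+1}), \tag{1c}
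$$

$$
\hat x_{i,k+1}=\hat x_{i,k}+\tfrac{c_k}{S_{k+1}}(x_{i,k+1}-\hat x_{i,k}). \tag{1d}
$$

The minimum in (1b) is attained by Assumption 1, and any minimizer may be chosen. Multiplying (1d) by $S_{k+1}$ and summing gives

$$
\hat{\boldsymbol x}_n=\frac1{S_n}\sum_{k=0}^{n-1}c_k\boldsymbol x_{k+1}\in X,\qquad n\ge1. \tag{2}
$$

The analysis involves an energy $V_k$, a dissipation $Q_k$, a disagreement $d_k$ and a dual value $\Phi_k$:

$$
V_k(\lambda)=\sum_i\|\lambda_{i,k}-\lambda\|^2,\qquad Q_k=\sum_{i,j}w_{ij,k}\|\lambda_{i,k+1}-\lambda_{j,k}\|^2,
$$

$$
d_k=\max_i\|\lambda_{i,k}-\lambda_{1,k}\|,\qquad \Phi_k=\sum_i\varphi_i(\lambda_{i,k}).
$$

The first lemma accounts exactly for one iteration.

**Lemma 1** (Energy balance)**.** *Under Assumptions 1 and 5, for all $k\ge0$ and $\lambda\in\mathbb R^p$,*

$$
V_k(\lambda)-V_{k+1}(\lambda)=Q_k+2c_k\big(L(\boldsymbol x_{k+1},\lambda)-\Phi_{k+1}\big). \tag{3}
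$$

The second is the only place where connectivity enters. It holds for arbitrary vectors $\lambda_{i,k}$, whether or not Algorithm 1 generates them.

**Lemma 2** (Disagreement)**.** *Under Assumptions 3 and 5, let $K=NT(T+1)/\eta$. For every positive multiple $n$ of $T$,*

$$
\sum_{k=0}^{n-1}d_{k+1}^2\le K\sum_{k=0}^{n-1}Q_k. \tag{4}
$$

If $\Phi_{k+1}$ never exceeded $\varphi^\star$, then (3) would make $V_k(\lambda^\star)$ non-increasing. The excess is at most proportional to $d_{k+1}$, and (4) allows the dissipation to absorb it. This gives the inequality from which both theorems follow.

**Lemma 3** (Summable error)**.** *Under Assumptions 1–5, $d_k\to0$, and there is a summable sequence $\varepsilon_k\ge0$ such that, for all $0\le m<n$ and $\lambda\in\mathbb R^p$,*

$$
V_n(\lambda)+\sum_{k=m}^{n-1}\Big[Q_k+2c_k\big(L(\boldsymbol x_{k+1},\lambda)-\varphi^\star\big)\Big]\le V_m(\lambda)+\sum_{k=m}^{n-1}\varepsilon_k. \tag{5}
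$$

We can now state the two theorems of [1].

**Theorem 1** (Dual optimality)**.** *Under Assumptions 1–5, there is an optimal solution $\mu$ of $\mathcal D$ such that $\lambda_{i,k}\to\mu$ for every agent $i$.* □

**Theorem 2** (Primal optimality)**.** *Under Assumptions 1–5, every limit point of $\{\hat{\boldsymbol x}_k\}$ is an optimal solution of $\mathcal P$.* □

Unlike in [1], the proof of Theorem 2 does not use Theorem 1. It also gives a rate, whose first half is implicit in [1, Eq. (A.11)].

**Corollary 1** (Primal rate)**.** *Under Assumptions 1–5, $\|g(\hat{\boldsymbol x}_n)\|=O(1/S_n)$ and $|f(\hat{\boldsymbol x}_n)-f^\star|=O(1/S_n)$.* □

**Remark 1** (Weaker hypotheses)**.** Monotonicity of $c_k$ is never used. Theorems 1 and 2 also hold when the convex sets $X_i$ are merely closed, provided that the other assumptions are kept, the minima in (1b) are attained, and $f^\star=\varphi^\star$. One defines $\varphi_i$ as an infimum and, in the proof of Lemma 3, takes $\boldsymbol y=\boldsymbol x^\star$ and $G=\sum_i\|g_i(x_i^\star)\|$. Then $L(\boldsymbol y,\lambda_{1,k})=\varphi^\star$, so (A.2) holds and the remaining steps are unchanged. We do not assert that $\{\hat{\boldsymbol x}_k\}$ has a limit point in this case. □

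## IV. Illustrative Example

Take two agents with $f_1(x)=\frac12x^2+x$, $f_2(x)=\frac12x^2-x$, $X_i=[-2,2]$, and the constraint $x_1+x_2=0$. Then $\boldsymbol x^\star=(-1,1)$, $\lambda^\star=0$ and $f^\star=\varphi^\star=-1$. Let $w_{ij,k}=\frac12$, $c_k=\frac1{k+1}$ and $\lambda_{1,0}=\lambda_{2,0}=1$. By induction, $\ell_{i,k}=c_k$ and, for $k\ge1$,

$$
\boldsymbol x_k=\Big(-1,\frac{k-1}{k+1}\Big),\qquad \lambda_{1,k}=0,\qquad \lambda_{2,k}=d_k=\frac2{k+1}.
$$

For $k=1$ and $\lambda=0$, identity (3) reads $1-\frac49=\frac79+\big(-\frac79+\frac59\big)$.

Here $\Phi_k=\varphi^\star+d_k-\frac12d_k^2>\varphi^\star$ for all $k\ge1$, so the excess treated in Lemma 3 does occur. Moreover, $g(\hat{\boldsymbol x}_n)=-2n/((n+1)S_n)$, so the order of the violation bound in Corollary 1 is attained.

## V. Conclusions

We have proved the two convergence theorems of [1] under their original assumptions. Measuring dissipation between consecutive iterations reduces the network analysis to a path in a finite connected graph. The same inequality then yields dual convergence, primal feasibility and primal optimality.

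## Appendix

### Proof of Lemma 1 (Energy Balance)

Fix $i$ and $k$, and write $x=x_{i,k+1}$ and $\lambda^+=\lambda_{i,k+1}$. By (1c), the objective of (1b) at a point $z$ equals $L_i(z,\lambda^+)+\frac{c_k}2\|A_i(z-x)\|^2$ plus a constant. Compare its minimizer $x$ with $z=x+t(y-x)$, where $y\in X_i$ and $0<t\le1$. Using convexity and dividing by $t$, we get

$$
L_i(x,\lambda^+)\le L_i(y,\lambda^+)+\tfrac{c_kt}{2}\|A_i(y-x)\|^2 .
$$

Letting $t\to0$ shows that

$$
L_i(x,\lambda^+)=\varphi_i(\lambda^+). \tag{A.1}
$$

Now square $\lambda_{j,k}-\lambda=(\lambda_{j,k}-\lambda^+)+(\lambda^+-\lambda)$ and average over $j$ with weights $w_{ij,k}$:

$$
\sum_jw_{ij,k}\|\lambda_{j,k}-\lambda\|^2=\sum_jw_{ij,k}\|\lambda_{j,k}-\lambda^+\|^2+\|\lambda^+-\lambda\|^2+2(\ell_{i,k}-\lambda^+)^\top(\lambda^+-\lambda).
$$

By (1c) and (A.1), the last term equals

$$
2c_k\,g_i(x)^\top(\lambda-\lambda^+)=2c_k\big(L_i(x,\lambda)-\varphi_i(\lambda^+)\big).
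$$

Sum over $i$. Since the columns of the weight matrix sum to one, the left-hand side becomes $V_k(\lambda)$, which gives (3). □

### Proof of Lemma 2 (Disagreement)

Fix $m\ge0$ and form an undirected graph on the vertex set $\mathcal V\times\{m,\dots,m+T\}$. Join $(i,t+1)$ to $(j,t)$ whenever $(i,j)\in\mathcal E_t$ and $m\le t<m+T$. Give this edge the length $\|\lambda_{i,t+1}-\lambda_{j,t}\|$. Each edge corresponds to its own term of $\sum_{t=m}^{m+T-1}Q_t$, with weight at least $\eta$. The squared lengths therefore add up to at most $\eta^{-1}\sum_{t=m}^{m+T-1}Q_t$.

The graph is connected. Indeed, the self-links join all copies of the same agent, and by Assumption 3 every $(i,j)\in\mathcal E_\infty$ joins a copy of $i$ to a copy of $j$. Hence, for $m<k\le m+T$, any vertex $(i,k)$ is joined to $(1,k)$ by a simple path, which has fewer than $N(T+1)$ edges. The triangle and Cauchy–Schwarz inequalities along this path give

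$$
d_k^2\le\frac{N(T+1)}{\eta}\sum_{t=m}^{m+T-1}Q_t .
$$

Summing over these $T$ values of $k$, and then over $m=0,T,\dots,n-T$, gives (4). □

### Proof of Lemma 3 (Summable Error)

Let $G=\sum_i\max_{x_i\in X_i}\|g_i(x_i)\|$. For $k\ge1$, let $\boldsymbol y$ minimize $L(\cdot,\lambda_{1,k})$ over $X$. Then

$$
\Phi_k\le\sum_iL_i(y_i,\lambda_{i,k})=L(\boldsymbol y,\lambda_{1,k})+\sum_i(\lambda_{i,k}-\lambda_{1,k})^\top g_i(y_i)\le\varphi^\star+Gd_k. \tag{A.2}
$$

Inserting (A.2) in (3) and summing over $k$ gives (5) with

$$
\varepsilon_k=2Gc_kd_{k+1}\le\frac{d_{k+1}^2}{2K}+2KG^2c_k^2. \tag{A.3}
$$

Take $\lambda=\lambda^\star$, $m=0$ and $n$ a multiple of $T$ in (5). Since $L(\boldsymbol x_{k+1},\lambda^\star)\ge\varphi^\star$, Lemma 2 and (A.3) yield

$$
\frac1K\sum_{k=0}^{n-1}d_{k+1}^2\le\sum_{k=0}^{n-1}Q_k\le V_0(\lambda^\star)+\frac1{2K}\sum_{k=0}^{n-1}d_{k+1}^2+2KG^2\sum_{k=0}^{\infty}c_k^2 .
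$$

Moving the middle term on the right to the left and letting $n\to\infty$ shows that $\sum_kd_k^2<\infty$. Hence $d_k\to0$, and $\sum_k\varepsilon_k<\infty$ by (A.3). □

### Proof of Theorem 1 (Dual Optimality)

If $\lambda$ solves $\mathcal D$, every bracket in (5) is nonnegative, so

$$
V_n(\lambda)\le V_m(\lambda)+\sum_{k\ge m}\varepsilon_k,\qquad m<n. \tag{A.4}
$$

In particular, the multipliers are bounded. Also $\limsup_k\Phi_k\ge\varphi^\star$. Otherwise (3) would give $V_k(\lambda^\star)-V_{k+1}(\lambda^\star)\ge\delta c_k$ for some $\delta>0$ and all large $k$, which is impossible because $V_k\ge0$ and $\sum_kc_k=\infty$.

Choose a subsequence along which $\Phi_k$ tends to its upper limit and $\lambda_{1,k}$ converges, say to $\mu$. Since $d_k\to0$, every $\lambda_{i,k}$ tends to $\mu$ along it. For any $\boldsymbol y\in X$, passing to the limit in $\Phi_k\le\sum_iL_i(y_i,\lambda_{i,k})$ gives $\varphi^\star\le L(\boldsymbol y,\mu)$. Thus $\mu$ solves $\mathcal D$.

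We may therefore take $\lambda=\mu$ in (A.4). As $m\to\infty$ along the subsequence, the right-hand side tends to zero. Hence $V_n(\mu)\to0$. □

### Proof of Theorem 2 (Primal Optimality)

Take $m=0$ in (5), discard $V_n$ and the $Q_k$, and divide by $2S_n$. By (2) and Jensen's inequality,

$$
L(\hat{\boldsymbol x}_n,\lambda)\le\varphi^\star+\frac{V_0(\lambda)+\sum_{k\ge0}\varepsilon_k}{2S_n}\qquad\text{for all }\lambda\in\mathbb R^p. \tag{A.5}
$$

Let $\tilde{\boldsymbol x}$ be a limit point of $\{\hat{\boldsymbol x}_n\}$. It lies in $X$, which is closed. Since $f$ and $g$ are continuous and $S_n\to\infty$,

$$
f(\tilde{\boldsymbol x})+\lambda^\top g(\tilde{\boldsymbol x})\le\varphi^\star\le f^\star\qquad\text{for all }\lambda\in\mathbb R^p. \tag{A.6}
$$

This forces $g(\tilde{\boldsymbol x})=0$ and $f(\tilde{\boldsymbol x})\le f^\star$. Hence $\tilde{\boldsymbol x}$ solves $\mathcal P$. □

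### Proof of Corollary 1 (Primal Rate)

Since $X$ is compact, a limit point exists, and (A.6) gives $f^\star=\varphi^\star$. Choose a unit vector $u$ with $u^\top g(\hat{\boldsymbol x}_n)=\|g(\hat{\boldsymbol x}_n)\|$. Then

$$
L(\hat{\boldsymbol x}_n,\lambda^\star+u)\ge\varphi^\star+\|g(\hat{\boldsymbol x}_n)\|,\qquad V_0(\lambda^\star+u)\le2V_0(\lambda^\star)+2N,
$$

so (A.5) gives $\|g(\hat{\boldsymbol x}_n)\|=O(1/S_n)$. Taking $\lambda=0$ in (A.5) bounds $f(\hat{\boldsymbol x}_n)-f^\star$ above by $O(1/S_n)$. Finally, $L(\hat{\boldsymbol x}_n,\lambda^\star)\ge f^\star$ bounds it below by $-\|\lambda^\star\|\,\|g(\hat{\boldsymbol x}_n)\|$. □
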